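# Convergence of the modified Fletcher–Reeves method with Armijo backtracking on convex, weakly convex and piecewise linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Zhou and Li proved that their modified Fletcher–Reeves method with Armijo-type backtracking is globally convergent when the gradient is Lipschitz continuous. We show that it also solves nonsmooth problems, without a curvature condition, null steps or restarts. All results hold for almost every starting point. Without any change, the method converges to a minimizer of every convex piecewise linear function that is bounded below. If the first trial step of each line search is random, three further statements hold with probability one. On every finite convex function, the function values tend to the infimum. On a locally weakly convex function, a bounded run has a stationary cluster point. Finally, the iterates converge R-linearly to a Clarke stationary point on every piecewise linear function that is bounded below, convex or not. They also do so on a finite maximum of functions with locally Lipschitz gradients, provided that the run is bounded and a linear error bound holds at its stationary cluster points. Examples show that neither the exceptional set of starting points nor, beyond the piecewise linear case, the randomization can be removed.

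**Mathematics Subject Classification** 90C30 · 65K05 · 49J52

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

and iterations $x_{k+1}=x_k+\alpha_kd_k$ that use only function values and ordinary gradients $g_k=\nabla f(x_k)$. Such gradients exist almost everywhere, although often not at a solution.

For smooth $f$, the Fletcher–Reeves method [14] is globally convergent under exact line search [26] and under a strong Wolfe line search [3]. Zhang, Zhou and Li [24] introduced the modified Fletcher–Reeves (MFR) direction

$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1},\qquad \theta_k=\frac{d_{k-1}^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}. \tag{1.2}$$

It satisfies $g_k^Td_k=-\|g_k\|^2$ for all stepsizes, so backtracking can be used. They proved that $\liminf\|g_k\|=0$ if the level set is bounded and the gradient is Lipschitz. Their proof rests on a lower bound for $\alpha_k$, and no such bound holds near a kink.

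Kinks are a real obstacle for methods designed for smooth problems. Asl and Overton [4] showed that steepest descent stalls on $a|x^{(1)}|+x^{(2)}$ for large $a$, although this function is unbounded below. Their bound on the sum of the steps uses only the Armijo inequality, so no choice of trial steps avoids the failure. Scaled memoryless BFGS can fail on the same model problem [5], while the unscaled version succeeds there with Armijo–Wolfe steps [6]. Lewis and Overton [16] observed that full BFGS with such steps usually converges linearly on nonsmooth problems. For recent positive results and counterexamples, see Xie [22].

Descent methods with general guarantees contain a device for collecting gradients from both sides of a kink. Wolfe's conjugate subgradient method [21] and the semismooth conjugate gradient method of Bethke, Griewank and Walther [8] use special line searches and selected subgradients. Gradient sampling [9] solves a quadratic program at every step. Linear rates are known for subgradient methods on sharp problems when the optimal value or suitable problem constants are supplied [12,19], and for bundle-level methods on convex piecewise smooth problems with quadratic growth [25]. Davis and Jiang [13] obtain a local, nearly linear rate by an inner loop that builds descent directions.

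In this paper we show that the MFR method needs no such device on several broad classes of functions. For almost every $x_0$ we prove the following.

1. If $f$ is a maximum of finitely many affine functions, the algorithm of [24] converges to a minimizer when one exists, and drives $f$ to $-\infty$ otherwise (Theorem 3.1).
2. Let the first trial step be random. With probability one, $f(x_k)\to\inf f$ if $f$ is convex, and a bounded run has a stationary cluster point if $f$ is locally weakly convex (Theorem 3.3 and Corollary 3.4).
3. With the same rule and probability one, the iterates converge R-linearly to a stationary point if $f$ is piecewise linear and bounded below (Theorem 4.1). This also holds for bounded runs on a finite maximum of functions with locally Lipschitz gradients, under a linear error bound at the stationary cluster points (Theorem 4.3). Neither convexity nor isolated solutions are required.

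The method uses no problem constants, stores $O(n)$ numbers and computes one gradient per iteration. Our rates count iterations, not function values, and their constants may depend on the run. We claim no rate in the first result.

Section 2 gives the algorithm and its basic properties. Sections 3 and 4 treat global and linear convergence. Section 5 contains examples that delimit the results.

## 2 Algorithm

**Algorithm 1 (MFR method with backtracking)**

**Step 0** Choose $\delta_1,\rho\in(0,1)$, $\delta_2\ge0$ and $x_0\in\mathbb R^n$. Set $k=0$.

**Step 1** If $f$ is not differentiable at $x_k$, report a breakdown. If $g_k=0$, stop. Otherwise form $d_k$ by (1.2).

**Step 2** Let $\alpha_k$ be the largest of the numbers $\alpha=\xi_k\rho^j$, $j=0,1,\dots$, for which

$$f(x_k+\alpha d_k)\le f(x_k)+\delta_1\alpha g_k^Td_k-\delta_2\alpha^2\|d_k\|^2. \tag{2.1}$$

**Step 3** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

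We consider two choices of $\xi_k$. The *unit rule* is $\xi_k=1$; with $\delta_2>0$ this is the algorithm of [24]. The *random rule* is $\xi_k=\rho^{\omega_k}$, where the $\omega_k$ are independent and uniform on $[0,1)$. For the random rule, *almost surely* means for Lebesgue almost every $x_0$, with probability one. A run that stops has found a stationary point, and all convergence statements are understood to include that case.

Put

$$u_k=\frac{d_k}{\|g_k\|^2},\qquad \tau_k=\alpha_k\|g_k\|^2,\qquad t_k=\frac{\theta_k}{\|g_k\|^2},\qquad \eta=\frac{1-\delta_1}{2}.$$

Induction in (1.2) gives

$$x_{k+1}=x_k+\tau_ku_k,\quad u_k=u_{k-1}-t_kg_k,\quad \theta_k=1+g_k^Tu_{k-1},\quad g_k^Tu_k=-1. \tag{2.2}$$

Thus $u_k$ is the orthogonal projection of $u_{k-1}$ onto the hyperplane $\{u:g_k^Tu=-1\}$. As long as the $\theta_k$ are positive, the directions are positive multiples of those of Dai and Yuan [11]. Backtracking, however, also produces $\theta_k\le0$.

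We call the numbers $\|g_k\|^2\xi_k\rho^j$ the *trial values*. A number $\tau>0$ *passes* if

$$\psi_k(\tau):=f(x_k+\tau u_k)-f(x_k)+\delta_1\tau+\delta_2\tau^2\|u_k\|^2\le0. \tag{2.3}$$

Then $\tau_k$ is the largest trial value that passes. It exists because $\psi_k'(0)=-2\eta<0$. Moreover,

$$\delta_1\tau_k\le f(x_k)-f(x_{k+1}), \tag{2.4}$$

so $\sum\tau_k<\infty$ whenever $\{f(x_k)\}$ is bounded below. For every $w\in\mathbb R^n$, (2.2) yields

$$\|u_k-w\|^2=\|u_{k-1}-w\|^2+2t_k(1+g_k^Tw)-t_k^2\|g_k\|^2, \tag{2.5}$$

$$\sum_{k=p}^q t_k(-g_k^Tw)=w^T(u_q-u_{p-1}). \tag{2.6}$$

Identities of this kind underlie the relaxation method for linear inequalities [1,18].

A point $\bar x$ is *stationary* if $0$ belongs to the Clarke subdifferential $\partial f(\bar x)$ [10]. If $\bar x$ is not stationary, separation and upper semicontinuity of $\partial f$ provide a vector $w$ with

$$g^Tw\le-1\quad\text{for all } g\in\partial f(x)\text{ and all }x\text{ near }\bar x. \tag{2.7}$$

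We use a theorem of Meshulam [17, Theorem 2], which extends [2]; see also [7, Fact 1.1]. *Fix a finite family of affine subspaces of $\mathbb R^n$. If $z_k=(1-\lambda_k)z_{k-1}+\lambda_kP_kz_{k-1}$, where $\lambda_k\in[0,1]$ and $P_k$ is the orthogonal projection onto a member of the family, then $\{z_k\}$ is bounded.*

**Lemma 2.1** *Let $z_k=z_{k-1}-t_kv_k$, where $t_k\in\mathbb R$ and the $v_k$ belong to a finite set. If $\{v_k^Tz_k\}$ is bounded, then so is $\{z_k\}$.*

*Proof* Steps with $v_k=0$ may be discarded. Let $|v_k^Tz_k|\le B$. If $t_k\ge0$, then $z_k$ lies between $z_{k-1}$ and its projection onto $\{z:v_k^Tz=-B\}$. If $t_k<0$, the same is true with $B$ in place of $-B$. Meshulam's theorem applies. ∎

We work with two classes of functions.

**Assumption A** The function $f$ is piecewise linear. That is, it is continuous and agrees at each point with one of finitely many distinct affine functions $f_i(x)=a_i^Tx+b_i$, $1\le i\le m$.

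**Assumption B** The function $f$ is locally weakly convex. That is, for each ball there is an $L\ge 0$ such that $f+\frac L2\|\cdot\|^2$ is convex on that ball.

Under Assumption A, let $Z$ be the null set on which two of the $f_i$ agree. Near a point $x_k\notin Z$, the function $f$ coincides with a single $f_i$. We call its index $i_k$ the *label* of $x_k$.

**Lemma 2.2** *Under Assumption A, the iterates avoid $Z$ for almost every $x_0$ under the unit rule, and almost surely under the random rule. Under Assumption B and the random rule, almost surely no breakdown occurs.*

*Proof* Let Assumption A hold and fix $\{\xi_k\}$. If $x_0,\dots,x_{k-1}\notin Z$, then $x_k-x_0$ is determined by their labels and backtracking exponents. It therefore lies in a countable set independent of $x_0$. So $x_k\in Z$ forces $x_0$ into countably many translates of $Z$. Fubini's theorem gives the statement for the random rule.

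Let Assumption B hold. Call a map *countably Lipschitz* if its domain is, up to a null set, a countable union of measurable sets on which the map is Lipschitz. Such a map has an approximate derivative almost everywhere. Call a countably Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ *admissible* if this derivative is nonsingular almost everywhere. By the area formula, preimages of null sets under an admissible map are null. By Alexandrov's theorem [20, Theorem 13.51], $\nabla f$ is differentiable relative to its domain almost everywhere, and hence is countably Lipschitz.

Prescribe the steps $\alpha_0,\dots,\alpha_{k-1}$ instead of computing them, and regard $x_k$ as a function of $x_0$ wherever it is defined. Suppose that $x_0,\dots,x_k$ are admissible, as is the case for $k=0$. Then $g_0,\dots,g_k$ exist almost everywhere on the respective domains and are countably Lipschitz. So is $d_k$. For almost every $x_0$ in the domain of $d_k$, the polynomial

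$$\alpha\mapsto\det(Dx_k+\alpha Dd_k)$$

is nonzero at $\alpha=0$. By Fubini's theorem, $x_{k+1}$ is admissible for almost every $\alpha_k$.

By induction and iterated integration, the tuples $(x_0,\alpha_0,\dots,\alpha_{k-1})$ that cause a breakdown at iteration $k$ form a null set. The actual steps are $\alpha_i=\xi_i\rho^{j_i}$. For each of the countably many choices of $(j_0,\dots,j_{k-1})$, the vector $(\xi_i\rho^{j_i})_{i<k}$ has a density. The claim follows. ∎

Under Assumption A, consider an infinite run that avoids $Z$ and has $\{f(x_k)\}$ bounded below. Lemma 2.1 and (2.4) give

$$M:=\sup_k\|u_k\|<\infty,\qquad \|x_l-x_k\|\le\frac M{\delta_1}\bigl(f(x_k)-f(x_l)\bigr)\quad(l\ge k). \tag{2.8}$$

In particular, $\{x_k\}$ converges.

The direction does not change when $\theta_k=0$, which happens if backtracking stops short of a kink. Call an index $k$ *good* if $\theta_k\ge\eta/2$. Call an infinite run *regular* if either $\{(x_k,u_k)\}$ is unbounded, or for every integer $r\ge1$ the set

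$$\{l:\ lr+1,\dots,lr+r\text{ are all good}\}$$

has positive lower density. The use of a random point on a segment to find an informative gradient also appears in [23]. Here the gradient must be taken at the point that backtracking accepts.

**Lemma 2.3** *Under Assumption A or B and the random rule, almost surely the run is finite or regular.*

*Proof* Fix an integer $M\ge1$. We first find $p,\bar\tau>0$ such that, given the past and $\|x_k\|,\|u_k\|\le M$,

$$\mathbb P(\tau_k\ge\bar\tau\ \text{ or }\ \theta_{k+1}\ge\eta/2)\ge p. \tag{2.9}$$

Write $\psi=\psi_k$. It has a Lipschitz constant $H\ge1$ on $[0,1]$ that depends only on $M$, $f$ and the line search parameters. Put $\zeta=\eta/H$ and $\Lambda=\log(1/\rho)$. Under Assumption B, let $L$ belong to the ball $\|x\|\le 2M$. Under Assumption A, put $L=0$. Choose $\bar\tau>0$ with

$$2\bar\tau\le M^{-2},\qquad (L+2\delta_2)M^2\bar\tau\le\eta/2 .$$

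By (2.2), $\|g_k\|^2\ge M^{-2}$. Hence an interval $[a,b]\subset(0,2\bar\tau]$ of logarithmic length $\ell=\log(b/a)$ contains a trial value with probability $\min\{1,\ell/\Lambda\}$.

*Case (i): Assumption B.* The right derivative $\psi'_+$ is right-continuous, and $\psi'_+(\tau)+LM^2\tau$ is nondecreasing on $[0,1)$. Let $b\in(0,\bar\tau]$ be the largest number such that $\psi'_+<-\eta$ on $[0,b)$. Then $\psi(b)\le-\eta b$, so every point of $(b,(1+\zeta)b]$ passes. Thus $\tau_k>b$ with probability at least $\min\{1,\log(1+\zeta)/\Lambda\}$.

If $b<\tau_k<\bar\tau$, then $\psi'_+(b)\ge-\eta$, and

$$\theta_{k+1}-2\eta+2\delta_2\tau_k\|u_k\|^2=\psi'(\tau_k)\ge-\eta-LM^2\bar\tau .$$

This gives $\theta_{k+1}\ge\eta/2$ and proves (2.9).

*Case (ii): Assumption A.* Cut $(0,2\bar\tau]$ at $\bar\tau$ and at the breakpoints of $\phi(\tau)=f(x_k+\tau u_k)$. There are at most $N=m^2+2$ parts. On each part $\psi$ is convex, so the points that pass form an interval. List the nonempty intervals from right to left as $I_1,I_2,\dots$, with logarithmic lengths $\ell_1,\ell_2,\dots$. The last one has infinite logarithmic length. Put $S_i=\ell_1+\dots+\ell_i$ and $S_0=0$.

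Call $I_i$ *steep* if its part lies in $(0,\bar\tau]$ and $\phi'<-1+\eta/2$ there. On a steep interval with endpoints $a\le b$ we have $\psi'\le-\eta$, so $\psi(b)\le-\eta(b-a)$. Every point of $[b,b+\zeta(b-a)]$ then passes. Therefore

$$S_{i-1}\ge\log\bigl(1+\zeta(1-e^{-\ell_i})\bigr)\ge\frac\zeta4\min\{\ell_i,1\}\quad\text{if }I_i\text{ is steep}. \tag{2.10}$$

Let $\epsilon_i=(\zeta/8)^{N-i}\min\{1,\Lambda\}$, and let $i$ be the first index with $S_i\ge\epsilon_i$. Then $S_{i-1}<\zeta\epsilon_i/8$ and $\ell_i>\epsilon_i/2$. By (2.10), $I_i$ is not steep.

With probability at least $(\epsilon_i/2-\epsilon_i/8)/\Lambda\ge\epsilon_1/(4\Lambda)$, the interior of $I_i$ contains a trial value and $I_1,\dots,I_{i-1}$ contain none. In that event either $\tau_k\ge\bar\tau$, or $\tau_k$ lies in $I_i$ and $\theta_{k+1}=1+\phi'(\tau_k)\ge\eta/2$. Endpoints have probability zero, so (2.9) follows.

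In both cases, let $E_k$ be the event that the run has stopped, or $\max\{\|x_k\|,\|u_k\|\}>M$, or the event in (2.9) occurs. Given the history before iteration $lr$, the event $E_{lr}\cap\dots\cap E_{lr+r-1}$ has probability at least $p^r$. By the strong law for bounded martingale differences, it almost surely occurs for a set of $l$ of lower density at least $p^r$. This holds for all integers $M$ and $r$ simultaneously.

On an infinite run with $\|x_k\|,\|u_k\|\le M$ for all $k$, we have $\tau_k\to0$ by (2.4). For large $k$, the event $E_k$ then says that $k+1$ is good. ∎

## 3 Global convergence

We begin with the unit rule. A run can fail by approaching a kink forever without crossing it. We show that the starting points of such runs leave gaps of fixed proportion at arbitrarily small scales.

**Theorem 3.1** *Let $f$ be the maximum of finitely many affine functions, and use the unit rule. For almost every $x_0$, no breakdown occurs and the following holds. If $f$ is bounded below, then $\{x_k\}$ converges to a minimizer. Otherwise $f(x_k)\to-\infty$.*

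*Proof* Write $f=\max_if_i$ with distinct $f_i$, and put $G=\max\|a_i\|$. By Lemma 2.2 and (2.8), it suffices to consider infinite runs that avoid $Z$ and converge to a point $\bar x$ that is not a minimizer. We must show that their starting points form a null set.

*Step 1: a countable decomposition.* On such a run $\tau_k\to0$. Since there are finitely many gradients, $\alpha_k\to0$ as well. Convexity gives $t_k\ge0$. By (2.6)–(2.8), $\sum t_k<\infty$, so $u_k$ converges to some $\bar u$. Let $I$ be the set of labels that occur infinitely often. Then $\bar u$ lies in

$$V_I=\{w:a_i^Tw=-1\text{ for all }i\in I\}.$$

Fix a countable dense subset of each $V_I$. For each integer $R\ge1$, put

$$\zeta=\frac{\eta}{1+GR},\qquad \epsilon=\min\Bigl\{1,\frac{\zeta\eta}{8G}\Bigr\},$$

and fix $\bar\tau>0$ with $\delta_2\bar\tau(R+1)^2\le\eta/2$. For the run in question we can choose $R$, a vector $w$ in the dense subset of $V_I$ with $\|w\|\le R$, and $K\ge1$ such that

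$$i_k\in I,\qquad\|u_k-w\|\le\epsilon,\qquad\alpha_k<1,\qquad\tau_k\le\rho\bar\tau\qquad(k\ge K). \tag{3.1}$$

Now fix $I,R,w,K$ and the labels and stepsizes of iterations $0,\dots,K-1$. Let $E$ be the Borel set of starting points whose runs are of the kind considered, have these data and satisfy (3.1). There are countably many such sets, so it suffices to show that $E$ is null.

*Step 2: the distance to the kink.* Put

$$F=\max_{i\in I}f_i,\qquad\sigma_j=1+a_j^Tw,\qquad h(x)=\min_{j:\,\sigma_j\ge\eta}\frac{F(x)-f_j(x)}{\sigma_j},$$

where an empty minimum is $+\infty$. Take $x_0\in E$ and $k\ge K$. Then $F(x_k)=f(x_k)$, so $h_k:=h(x_k)\ge0$. For $0<\tau\le\bar\tau$ we have $G\epsilon+\delta_2\tau\|u_k\|^2\le\eta$. Hence

$$\psi_k(\tau)\le\max_j\{f_j(x_k)-F(x_k)+(\sigma_j-\eta)\tau\}.$$

Terms with $\sigma_j<\eta$ are nonpositive. For the others, $\sigma_j\le1+GR$ gives $(\sigma_j-\eta)(1+\zeta)\le\sigma_j$. Therefore

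$$\text{every positive }\tau\le\min\{\bar\tau,(1+\zeta)h_k\}\text{ passes}. \tag{3.2}$$

The trial value $\tau_k/\rho\le\bar\tau$ was rejected, so

$$\rho(1+\zeta)h_k<\tau_k. \tag{3.3}$$

In particular, $h$ is finite and $h_k\to0$.

The function $h$ has Lipschitz constant $2G/\eta$ and satisfies $h(x+sw)=h(x)-s$. Thus $h_{k+1}\le h_k-(1-\zeta/4)\tau_k$, and

$$\tau_k\le(1+\zeta/2)(h_k-h_{k+1})\le(1+\zeta/2)h_k. \tag{3.4}$$

So $\{h_k\}$ is positive and decreasing.

*Step 3: comparison of two runs.* Fix $k\ge K$, and suppose that $x_0'=x_0+sw\in E$ with $0<s<h_k$. Primes refer to the run from $x_0'$. We claim that

$$x_l'=x_l+sw,\qquad i_l'=i_l,\qquad u_l'=u_l\qquad(K\le l\le k).$$

The first $K$ iterations have the same data, so $x_K'=x_K+sw$ and $u'_{K-1}=u_{K-1}$. Suppose that $x_l'=x_l+sw$ and $u'_{l-1}=u_{l-1}$. Both labels lie in $I$, and the shift by $sw$ lowers every $f_i$, $i\in I$, by the same amount. The labels therefore agree. Hence $u_l'=u_l$, and both runs have the same trial values.

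If $l<k$, then $s<h_{l+1}$, and (3.4) gives

$$\tau_l\le(1+\zeta/2)(h_l-s)=(1+\zeta/2)h_l',\qquad\tau_l'\le(1+\zeta/2)h_l'\le(1+\zeta/2)h_l .$$

By (3.2), each of $\tau_l,\tau_l'$ passes in the other run. So they are equal, and the induction continues.

*Step 4: gaps.* Under the assumptions of Step 3, it is impossible that

$$\frac{\tau_k}{1+\zeta}<h_k-s<\frac{\tau_k}{1+\zeta/2}. \tag{3.5}$$

Indeed, $h_k'=h_k-s$, so the left inequality and (3.2) would give $\tau_k'\ge\tau_k$. The right inequality would then contradict (3.4) for the primed run.

By (3.4), the numbers $s$ satisfying (3.5) form a subinterval of $(0,h_k)$. By (3.3), its length is at least $\rho\zeta h_k/3$. For none of these $s$ does $x_0+sw$ lie in $E$. Since $h_k\to0$, the point $x_0$ is not a density point of $E\cap(x_0+\mathbb Rw)$.

This holds for every $x_0\in E$. By the Lebesgue density theorem, $E$ meets each line parallel to $w$ in a null set. By Fubini's theorem, $E$ is null. ∎

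We turn to the random rule and Assumption B. Consider a bounded regular run, and fix a ball containing all points within distance one of the iterates. Let $G$ be a Lipschitz constant and $L$ a weak convexity constant of $f$ on this ball. From now on, $C$ and $c$ denote positive constants that may depend on the run but not on the indices. We write $t^\pm=\max\{\pm t,0\}$.

Following Goldstein [15], we use directions that are downhill on a whole ball. Suppose that there are $K\ge1$, $\mu>0$, radii $r_k>0$ and vectors $w_k$ such that, for $k\ge K$,

$$\|w_k\|\le1/\mu,\qquad g_l^Tw_k\le-1\quad\text{whenever }\|x_l-x_k\|\le r_k. \tag{3.6}$$

Then $\|g_k\|\ge\mu$ for $k\ge K$. Put $k_1=K$, and let $k_{j+1}$ be the first $l>k_j$ with $\|x_l-x_{k_j}\|>r_{k_j}$, or $\infty$ if there is none. We call $W_j=\{k:k_j\le k<k_{j+1}\}$ the $j$th *window* and set

$$U_j=\sup_{k<k_{j+1}}\|u_k\|,\qquad T_j=\sum_{k_j-1\le k<k_{j+1}}\tau_k .$$

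By (2.4), $\sum_jT_j<\infty$.

**Lemma 3.2** *Let Assumption B hold, and let a bounded regular run satisfy (3.6). Then every window is finite, $U_j=O(j)$, and*

$$\sum_{k\in W_j}t_k^-\le CU_j^2T_j,\qquad\sum_{k\in W_j}t_k^+\le C(U_j+U_j^2T_j). \tag{3.7}$$

*Proof* Weak convexity gives

$$\theta_k=(g_k-g_{k-1})^Tu_{k-1}\ge-L\tau_{k-1}\|u_{k-1}\|^2 .$$

Thus $t_k^-\le L\mu^{-2}\tau_{k-1}\|u_{k-1}\|^2$, which is the first part of (3.7) after summation. Put $w=w_{k_j}$. On $W_j$ we have $1\le-g_k^Tw\le G/\mu$, so the second part follows from (2.6).

Let $N_k^2=\|u_k-w\|^2+\mu^{-2}$. Since $\|u_{k-1}\|^2\le2N_{k-1}^2$, identity (2.5) gives

$$N_k^2\le N_{k-1}^2+\frac{2G}{\mu}t_k^-\le(1+C\tau_{k-1})N_{k-1}^2\qquad(k\in W_j).$$

Consequently $U_j\le e^{CT_j}(U_{j-1}+3/\mu)$, and so $U_j=O(j)$.

These estimates are also valid for an infinite window. In that case $\{u_k\}$ would be bounded and $\sum\theta_k^+$ would be finite, contrary to regularity. ∎

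**Theorem 3.3** *Let Assumption B hold, and use the random rule. Almost surely no breakdown occurs, and if $\{x_k\}$ is bounded, then it has a stationary cluster point. In particular, this applies when the level set $\{x:f(x)\le f(x_0)\}$ is bounded.*

*Proof* By Lemmas 2.2 and 2.3, we may consider a bounded regular run. Suppose that no cluster point is stationary. By (2.7) and compactness of the cluster set, (3.6) holds with a constant radius $r>0$. Every window is finite by Lemma 3.2, and

$$r<\|x_{k_{j+1}}-x_{k_j}\|\le U_jT_j\le CjT_j .$$

This contradicts $\sum T_j<\infty$. ∎

For convex functions, boundedness need not be assumed.

**Corollary 3.4** *Let $f:\mathbb R^n\to\mathbb R$ be convex, and use the random rule. Almost surely, $f(x_k)\to\inf f$.*

*Proof* Suppose that an infinite run satisfies $f(x_k)\ge f(z)+\epsilon$ for some $z$, some $\epsilon>0$ and all $k$. Put $v_k=(z-x_k)/\epsilon$. Convexity gives $g_k^Tv_k\le-1$ and $t_k\ge0$. By (2.5),

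$$\|u_{k+1}-v_{k+1}\|\le\|u_k-v_{k+1}\|.$$

Also $\|v_{k+1}-v_k\|=\tau_k\|u_k\|/\epsilon$. Hence $N_k=\|u_k-v_k\|+\|v_k\|$ satisfies $N_{k+1}\le(1+2\tau_k/\epsilon)N_k$. Since $\sum\tau_k<\infty$, the run is bounded. None of its cluster points is a minimizer, so Theorem 3.3 almost surely excludes it. ∎

## 4 Linear convergence

Throughout this section, $\Delta_k=f(x_k)-\lim_lf(x_l)$. It is positive on an infinite run. We first treat piecewise linear functions, for which concave kinks are allowed.

**Theorem 4.1** *Let Assumption A hold, let $f$ be bounded below, and use the random rule. Almost surely there are a stationary point $\bar x$ and constants $C>0$, $q\in(0,1)$ such that*

$$\|x_k-\bar x\|+f(x_k)-f(\bar x)\le Cq^k\quad\text{for all }k. \tag{4.1}$$

*Proof* Consider a regular run that avoids $Z$. By (2.8), $\|u_k\|\le M$ and $x_k\to\bar x$. Put $G=\max\|a_i\|$. If the indices $k+1,\dots,k+r$ are good and $g_l^Tw\le-1$ for each such index $l$, then (2.6) gives

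$$\frac{r\eta}{2G^2}\le2M\|w\|. \tag{4.2}$$

By regularity, arbitrarily long blocks of good indices occur arbitrarily late. Comparing (4.2) with (2.7), we see that $\bar x$ is stationary.

For large $l$, continuity gives $f_{i_l}(\bar x)=f(\bar x)$, and so $g_l^T(x_l-\bar x)=\Delta_l$. For large $k$ and $l\ge k$, (2.8) then yields

$$g_l^T(\bar x-x_k)\le-\Delta_k+(1+GM/\delta_1)(\Delta_k-\Delta_l).$$

Put $\kappa=\frac12(1+GM/\delta_1)^{-1}$ and $w=2(\bar x-x_k)/\Delta_k$. Then $\|w\|\le2M/\delta_1$, and $g_l^Tw\le-1$ as long as $\Delta_l\ge(1-\kappa)\Delta_k$.

Fix an integer $r>8G^2M^2/(\eta\delta_1)$. By (4.2), every sufficiently late block $k+1,\dots,k+r$ of good indices satisfies $\Delta_{k+r}<(1-\kappa)\Delta_k$. By regularity, $\Delta_k$ tends to zero R-linearly. Now (2.8) gives (4.1). ∎

We next allow curved pieces.

**Assumption C** We have $f=\max_{1\le i\le m}f_i$, where each $f_i:\mathbb R^n\to\mathbb R$ has a locally Lipschitz gradient.

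This implies Assumption B. We say that $f$ is *sharp* at $\bar x$ if there is a $\nu>0$ such that the linear error bound

$$\operatorname{dist}\bigl(x,\{z:f(z)\le f(\bar x)\}\bigr)\le\nu\,(f(x)-f(\bar x))^+ \tag{4.3}$$

holds for all $x$ near $\bar x$. For instance, the $\ell_1$ and $\ell_\infty$ norms of a $C^2$ map satisfy Assumption C, and they are sharp at every zero where the Jacobian has full rank. By (2.7), $f$ is sharp at every nonstationary point.

The gradients now range over an infinite set, so Lemma 2.1 does not apply directly. The bound $U_j=O(j)$ does not even imply convergence of the iterates. We improve it by comparing visits to the same piece. Such visits are also used, in a different argument, by Zhang and Sra [25].

**Lemma 4.2** *Let Assumption C hold, and let a bounded regular run satisfy (3.6). Then $U_j=O(\sqrt j)$.*

*Proof* Enlarge $L$ so that it is a Lipschitz constant of every $\nabla f_i$ on the ball fixed in Section 3. Give each $k$ a label $i_k$ with $f_{i_k}(x_k)=f(x_k)$. Since $x_k$ minimizes $f-f_{i_k}$, we have $g_k=\nabla f_{i_k}(x_k)$. If $k,l\in W_j$ have the same label, then

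$$|1+g_k^Tu_l|=|(g_k-g_l)^Tu_l|\le LU_j^2T_j. \tag{4.4}$$

Fix $b\in W_j$, and put

$$t^*=\max_{k_j\le k\le b}t_k^+,\qquad Q=\sum_{k\in W_j}t_k^- .$$

A *block* is a set of consecutive integers in $[k_j,b]$, and its *mass* is the sum of its $t_k^+$. Let $P_s$ be the largest mass of a block with at most $s$ different labels. Thus $P_0=0$.

Take a block $B$ with at most $s$ labels and mass $P>0$. Put $v=\sum_{l\in B}t_l^+g_l$. Since $v^Tw_{k_j}\le-P$, we have $\|v\|\ge\mu P$. For $k\in B$, let $k'$ and $k''$ be the first and last indices in $B$ with label $i_k$. By (2.2),

$$v=\sum_{l\in B,\ l\le k'}t_l^+g_l+(u_{k'}-u_{k''})+\sum_{k'<l\le k''}t_l^-g_l+\sum_{l\in B,\ l>k''}t_l^+g_l .$$

The parts of $B$ strictly before $k'$ and strictly after $k''$ do not contain the label $i_k$. Each therefore has mass at most $P_{s-1}$. Applying (4.4) with $l=k'$ and $l=k''$, we obtain

$$g_k^Tv\le G^2(2P_{s-1}+t^*+Q)+2LU_j^2T_j .$$

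Multiply by $t_k^+$ and sum over $k\in B$. The left side becomes $\|v\|^2\ge\mu^2P^2$. It follows that

$$\mu^2P_s\le G^2(2P_{s-1}+t^*+Q)+2LU_j^2T_j .$$

By induction on $s\le m$ and (3.7), $P_m\le C_1(t^*+U_j^2T_j)$, where $C_1$ does not depend on $j$ or $b$.

Now sum (2.5) with $w=0$ over $k_j\le k\le b$, keeping only the quadratic term that belongs to $t^*$:

$$\|u_b\|^2-\|u_{k_j-1}\|^2\le2C_1t^*-\mu^2(t^*)^2+2C_1U_j^2T_j\le\frac{C_1^2}{\mu^2}+2C_1U_j^2T_j .$$

Since $b\in W_j$ was arbitrary,

$$(1-2C_1T_j)U_j^2\le U_{j-1}^2+C_1^2/\mu^2 .$$

As $\sum T_j<\infty$, this gives $U_j^2=O(j)$. ∎

**Theorem 4.3** *Let Assumption C hold, and use the random rule. Almost surely the following is true. If $\{x_k\}$ is bounded and $f$ is sharp at each of its stationary cluster points, then the whole sequence converges to a stationary point $\bar x$, and (4.1) holds for some $C>0$ and $q\in(0,1)$.*

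*Proof* Consider a regular run satisfying the hypotheses.

*Step 1: choice of windows.* All cluster points have the same function value, and $f$ is sharp at each of them. By compactness there is a $\nu$ such that, for all large $k$, some point $p_k$ satisfies

$$f(p_k)\le f(x_k)-\Delta_k,\qquad\|p_k-x_k\|\le\nu\Delta_k .$$

Put $r_k=\Delta_k/(8G)$. If $k$ is large and $\|x_l-x_k\|\le r_k$, weak convexity gives

$$\begin{aligned}g_l^T(p_k-x_k)&\le f(p_k)-f(x_l)+\tfrac L2\|p_k-x_l\|^2+Gr_k\\&\le-\tfrac34\Delta_k+C\Delta_k^2\le-\tfrac12\Delta_k .\end{aligned}$$

So (3.6) holds with $w_k=2(p_k-x_k)/\Delta_k$ and $\mu=1/(2\nu)$. The windows are finite by Lemma 3.2. By (2.4), $r_{k_j}<U_j(\Delta_{k_j}-\Delta_{k_{j+1}})/\delta_1$, that is,

$$\Delta_{k_{j+1}}\le\Bigl(1-\frac{\delta_1}{8GU_j}\Bigr)\Delta_{k_j}. \tag{4.5}$$

*Step 2: convergence of the iterates.* Lemma 4.2 and (4.5) give $\Delta_{k_j}\le Ce^{-c\sqrt j}$. After decreasing $c$, we get

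$$\sum_{k\ge k_j}\|x_{k+1}-x_k\|\le\frac1{\delta_1}\sum_{i\ge j}U_i\Delta_{k_i}\le Ce^{-c\sqrt j}. \tag{4.6}$$

Hence $x_k\to\bar x$, and $\bar x$ is stationary by Theorem 3.3.

*Step 3: boundedness of the directions.* Put $v_k=\nabla f_{i_k}(\bar x)$ and $e_k=g_k-v_k$. By (4.6), $\|e_k\|\le Ce^{-c\sqrt j}$ for $k\in W_j$. By (3.7) and Lemma 4.2, $\sum_{k\in W_j}|t_k|=O(j)$. Therefore

$$\sum_k|t_k|\,\|e_k\|<\infty,\qquad e_k^Tu_k\to0 .$$

Define $z_k=u_k+\sum_{l=K}^kt_le_l$. Then $z_k-u_k$ is bounded and $z_k=z_{k-1}-t_kv_k$. Moreover,

$$v_k^Tz_k=-1-e_k^Tu_k+v_k^T(z_k-u_k)$$

is bounded. The $v_k$ take at most $m$ values, so $\{z_k\}$ is bounded by Lemma 2.1. Hence so is $\{u_k\}$.

*Step 4: the rate.* By (4.5), $\Delta_{k_j}$ now decreases geometrically in $j$. Each good index has $t_k\ge\eta/(2G^2)$, so (3.7) bounds the number of good indices in a window by a constant. By regularity, the good indices have positive lower density. Thus, for large $k$, the window $W_j$ containing $k$ has $j\ge ck$.

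It follows that $\Delta_k\le Cq^k$ for some $q<1$. Finally, $\|x_k-\bar x\|\le\delta_1^{-1}\Delta_k\sup_l\|u_l\|$ by (2.4). ∎

## 5 Examples

In both examples we assume $\delta_1+\delta_2\le1/4$. This includes the values used in the experiments of [24].

**Example 5.1** *Theorem 3.1 can fail at individual starting points. With one curved piece, it can fail on an open set.*

Take $\rho=1/2$ and the unit rule. Define $\chi:\mathbb R\to\mathbb R$ by $\chi(-7/3)=2$ and

$$\chi'\Bigl(-\gamma-\frac2{3\gamma}\Bigr)=-\gamma\qquad(1.9\le\gamma\le2.1),$$

with $\chi'$ continuous and constant on each side of this range. Then $\chi$ is convex, $\chi'$ is Lipschitz, and $\chi(s)<-1$ for $s\ge-0.4$. The function

$$f(x)=\max\{x^{(2)},\ x^{(2)}+7x^{(1)},\ \chi(x^{(1)}),\ \|x\|_\infty-10\}$$

is convex on $\mathbb R^2$, has bounded level sets and satisfies Assumption C.

Let $x_0=(-\gamma-\frac2{3\gamma},\,y)$ with $(\gamma,y)$ near $(2,0)$. Then $g_0=(-\gamma,0)$, the step $\alpha_0=1$ is accepted, and $x_1=(-\frac2{3\gamma},y)$. We claim that, for $k\ge1$,

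$$x_k=\Bigl(-\frac{h_k}\gamma,\ y-\frac23+h_k\Bigr),\quad h_k=\frac23\,4^{1-k},\quad g_k=(0,1),\quad d_k=\Bigl(\frac1\gamma,-1\Bigr).$$

This holds for $k=1$. Suppose that it holds for $k$. Every $\alpha\ge\frac32h_k$ is rejected, because

$$f(x_k+\alpha d_k)-f(x_k)\ge-\alpha+\frac{7(\alpha-h_k)}\gamma\ge\Bigl(\frac7{3\gamma}-1\Bigr)\alpha>0 .$$

The number $\frac32h_k$ is a trial step. The next one, $\frac34h_k$, stays in the first piece and is accepted. So $h_{k+1}=h_k/4$ and $\theta_{k+1}=0$, which proves the claim.

The limit $(0,y-\frac23)$ is not a minimizer, since $f$ decreases from there in the direction $(0,-1)$. Thus the unit rule fails on an open set, although $f$ is differentiable at every iterate. By Corollary 3.4, the random rule almost surely minimizes the same function.

If $\chi$ is replaced by its tangent at $-7/3$, then $f$ is convex and piecewise linear. The computation remains valid for $\gamma=2$. The exceptional set in Theorem 3.1 then contains a segment of starting points whose runs never break down.

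**Example 5.2** *In Theorem 4.3, Assumption C cannot be replaced by convexity, and sharpness cannot be omitted.*

On $\mathbb R^3$, let $f=\max\{\varphi,\,2x^{(1)}-1\}$, where

$$\varphi(x)=\|x\|\qquad\text{or}\qquad\varphi(x)=\tfrac12\bigl((x^{(1)})^2+(x^{(2)})^2\bigr)+|x^{(3)}| .$$

In both cases $f$ is convex, has bounded level sets and is minimized only at $0$. In the first case it is sharp there. In the second it satisfies Assumption C.

Let $x_0$ be near $(2,0.1,0)$, so that $u_0=(-\frac12,0,0)$. With positive probability $\xi_0$ is close to $1$. Then the first trial step is accepted and $x_1$ is near $(0,0.1,0)$. By monotonicity, $f=\varphi$ near all later iterates.

For $k\ge1$, the first two components of $g_k$ are proportional to those of $x_k$. By (2.2), the quantity

$$J=x_k^{(1)}u_k^{(2)}-x_k^{(2)}u_k^{(1)}$$

is therefore independent of $k\ge0$, and it is close to $0.05$. Also $\|g_k\|\ge1$, so (2.5) with $w=0$ gives $\|u_k\|^2\le\|u_{k-1}\|^2+1$. Hence

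$$\|x_k\|\ge\frac{|J|}{\sqrt{k+1}},$$

and the convergence is not R-linear.
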